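# What Capable Agents Must Contain: Modules for Independent Task Blocks under Linear Readouts

Claude

*Autonomous unpublished manuscript*

## Abstract

When an agent is good at many unrelated things, must it have a part for each of them? Nayebi (2026) showed that low regret on block-structured bets forces memory to keep the distinctions that each block tests. That leaves open whether the agent has parts at all.

We prove a selection theorem for parts. Take $n$ independent blocks with arbitrary dynamics and tests. Take an agent that bets through softmax linear readouts of a $D$-dimensional memory, with logits bounded by $B$, and put $k=\max\{1,D\log(B+1)/n\}$. Suppose its regret is at most $\eta^3/k$, or a logarithmic form of its regret is at most $\eta$. Then its memory space contains, for each block, a subspace of dimension $O(k^2\eta^{-2}\log(1/\eta))$ that can hold a code for that block alone. Read by the agent's unchanged readouts, these codes have average regret $O(\eta)$.

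The module size thus depends on the width *per block*, and only logarithmically on the range of the logits. The same method gives a direct-sum theorem, with a square-root loss, for sign rank with bounded entries. We do not know whether the square is necessary. Two simpler results concern the memory that the agent actually uses: for logits of bounded variance it admits selective lesions, yet it need not be exactly modular.

## 1 Introduction

Does competence on independent tasks require an agent to be built from parts?

Selection theorems derive internal structure from performance (Wentworth, 2021). For block-structured tasks, Nayebi (2026, Corollary 3) derives *informational* modularity: memory must preserve the decision-relevant distinctions of every block. This property survives any invertible recoding of memory, including one that spreads every block over every coordinate. So it cannot tell us whether an agent has components. Nor does it exclude that a thoroughly mixed memory is exponentially more economical than any modular one, in which case limited capacity would select strongly against modules.

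To speak of components, memory needs a geometry. We use the one supplied by the last layer of a network: memory is a vector, and each bet is placed by a linear readout of it. The map from histories to memories is arbitrary, and so is the map from tests to readouts.

**Our contribution.** We show that every sufficiently low-regret agent of this kind contains a modular agent (Theorem 1). The blocks must be independent, or independent given a regime variable with finitely many values. No structure is assumed within a block: it may be any POMDP, with any family of tests. Each module is a subspace of the agent's own memory space, is read by the agent's own readouts, and sees only its own block. At fixed accuracy and a fixed number of regimes, its dimension is $O(k^2)$, where

$$k=\max\Big\{1,\ \frac{D\log(B+1)}{n}\Big\}.\tag{1}$$

Here $D$ is the width, $B$ bounds the logits, and $n$ is the number of blocks.

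It follows that mixing blocks can reduce the width per block only polynomially, up to a factor $\log(B+1)$ (Corollary 1). The worst-case version is a direct-sum theorem for sign rank with bounded entries (Theorem 2).

The logarithmic dependence on $B$ is the main difficulty. An agent's confidence on one block may vary enormously with the other blocks, and a variance argument then loses a factor $B^2$. We instead track the convex set of memories that bet well on the blocks considered so far. Its volume can shrink by at most $(B+1)^D$, so a typical block costs $k$ nats. A lemma in convex geometry then converts a cost of $k$ nats into a subspace of dimension $O(k^2)$.

**Containing modules and using them.** Theorem 1 does not say that the agent's own memory states lie in these subspaces. An agent can get every bet right while no nonconstant linear function of its memory ignores even one block (Proposition 1). For logits of bounded variance, however, a block can be erased from the actual memory at little cost to the others (Theorem 3).

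## 2 Related Work

Richens and Everitt (2024), Richens et al. (2025) and Cifuentes (2026) recover world models from capable policies. Nayebi (2026) and Yamin et al. (2026) identify information that memory must retain. We adopt Nayebi's bets and normalized regret. Yamins and Nayebi (2026) compare two networks that solve the same hard task, whereas we decompose one agent that solves many.

Modularity has been traced to varying goals (Kashtan and Alon, 2005), wiring costs (Clune et al., 2013), and sparsity (Lachapelle et al., 2023; Shi et al., 2026). Vafidis et al. (2025) derive disentangled representations for classifiers that output correct posteriors on linear tasks. Saha et al. (2026) study modules as linear subspaces in trained networks. Our main theorem assumes no training procedure, regularizer, calibration or form of task.

The least width that gets all bets right is the sign rank of the task matrix (Paturi and Simon, 1986). Kamath et al. (2020) study approximate variants. For combined blocks, restriction gives the largest single-block sign rank as a lower bound. VC dimension adds over blocks, but can equal 2 when sign rank is polynomial in the matrix size (Alon et al., 2016). Spectral and topological methods (Forster, 2002; Frick et al., 2026) bound sign rank through other parameters. We know of no earlier theorem that turns an arbitrary single-block lower bound into one proportional to $n$, with logarithmic dependence on the entries.

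Several ingredients are borrowed:

- The plan of a chain rule followed by compression comes from direct sums in communication complexity (Chakrabarti et al., 2001; Barak et al., 2010).
- Volume and exponential-weights potentials are standard in online learning (Maass and Turán, 1994; Kakade and Ng, 2005).
- Meeting a convex set with a random subspace goes back to work including Gordon (1988).
- Theorem 3 uses the idea of linear concept erasure (Belrose et al., 2023).

## 3 Notation and Constants

For a history $h$ and test $T$, let $p_T(h)$ be the probability that the test succeeds. The agent bets $L$ (success) or $R$ (failure). Put $y_T=+1$ if $p_T\ge\frac12$ and $y_T=-1$ otherwise. Let $w_T$ be the probability that the agent bets against $y_T$. By Nayebi (2026, Lemma 1), its normalized regret is

$$\delta_T=c_Tw_T,\qquad c_T=\frac{4m_T}{1+2m_T}\in[0,1],\qquad m_T=\big|p_T-\tfrac12\big|.$$

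We use the average *regret* and the average *log-regret*:

$$\bar\delta=\mathbb E[c_Tw_T],\qquad \bar\delta_{\log}=\mathbb E\Big[c_T\log\frac1{1-w_T}\Big]\ \ge\ \bar\delta .$$

Log-regret is the cost-weighted cross-entropy against the optimal bet. It is within a constant factor of regret unless the agent makes very confident mistakes.

Logarithms are natural, and $\sigma(u)=1/(1+e^{-u})$. The symbols $C,c$ denote positive absolute constants that may change between occurrences.

## 4 Selection Theorems for Block-Structured Tasks

### 4.1 Setup and Notation

**Blocks.** Block $\beta\in\{1,\dots,n\}$ has a state $x_\beta=x_\beta(h)$, such as its own history or belief. This state determines $p_T(h)$ for every test $T$ in the block. Evaluation draws a history, a uniformly random block $\beta$, and a test from a distribution $\mathcal D_\beta(x_\beta)$. All spaces are standard Borel and all maps are measurable.

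**Regimes.** We assume that $x_1,\dots,x_n$ are conditionally independent given a regime $\rho=\rho(h)$ with at most $R$ values. Independent blocks are the case $R=1$.

**Definition 1 (Linear-readout agent).** An agent of *width* $D$ has a memory $M(h)\in\mathbb R^D$ and readouts $\psi_T\in\mathbb R^D$. It bets $L$ with probability $\sigma(\langle M(h),\psi_T\rangle)$. It has *range* $B\ge1$ if $|\langle M(h),\psi_T\rangle|\le B$ for all $h,T$.

**Definition 2 (Modular restriction).** A modular restriction of the agent consists of linear subspaces $E_1,\dots,E_n\subseteq\mathbb R^D$ and maps $x_\beta\mapsto M_\beta(x_\beta)\in E_\beta$. On a test $T$ in block $\beta$, it bets $L$ with probability $\sigma(\langle M_\beta(x_\beta),\psi_T\rangle)$.

A modular restriction is itself a linear-readout agent. Its memory is $(M_1,\dots,M_n)$ and its width is $\sum_\beta\dim E_\beta$. We do not require the subspaces to be independent inside $\mathbb R^D$, and we place no bound on the range of the restriction.

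### 4.2 Necessity of modules

**Theorem 1 (Low regret + independent blocks ⇒ a small module per block).** *In the setup above, let $\eta\in(0,\frac12]$. Consider a linear-readout agent of width $D$ and range $B$, with $k$ as in (1). Assume that*

$$\text{(a)}\quad\bar\delta_{\log}\le\eta\qquad\text{or}\qquad\text{(b)}\quad\bar\delta\le\eta^3/k .$$

*Then the agent has a modular restriction with average regret at most $C_1\eta$ and*

$$\dim E_\beta\ \le\ C_1R\,\frac{k^2}{\eta^2}\log\frac1\eta\qquad\text{for every }\beta,$$

*where $C_1$ is an absolute constant.*

Neither the hypotheses nor the bound involve the number of states or tests. The total width and the number of blocks enter only through their ratio. For example, suppose that $D=O(n)$, that $B$ is polynomial in $n$, and that $R,\eta$ are fixed. Then the modules have dimension $O(\log^2n)$, even if each block's readouts span all of $\mathbb R^D$.

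The regret of the modular restriction depends only on the marginal laws of the $x_\beta$. It is therefore unaffected by any later change in how the blocks are correlated, a guarantee that the original agent need not have.

### 4.3 Independent demands on width accumulate

**Corollary 1 (Width lower bound).** *Suppose that on each block, every linear-readout agent of width at most $s$, of any range, has regret greater than $C_1\eta$. Then every agent satisfying (a) or (b) has*

$$\max\Big\{1,\frac{D\log(B+1)}n\Big\}\ \ge\ \eta\sqrt{\frac{s}{C_1R\log(1/\eta)}} .$$

Indeed, some module in Theorem 1 has regret at most $C_1\eta$ on its block, so its dimension exceeds $s$.

There is also a worst-case version. A *partial sign matrix* has entries $+1$, $-1$, or undefined. Its sign rank $\operatorname{sr}(S)$ is the least rank of a real matrix that strictly agrees in sign with every defined entry.

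**Theorem 2 (Direct sum for sign rank with bounded entries).** *Let $S_1,\dots,S_n$ be partial sign matrices with at most $N\ge2$ rows and columns. Let $F$ be a real matrix of rank $D$, with rows $(x_1,\dots,x_n)$, columns $(\beta,T)$ and entries in $[-B,B]$. Suppose that*

$$S_\beta[x_\beta,T]\cdot F[(x_1,\dots,x_n),(\beta,T)]\ge1$$

*whenever $S_\beta[x_\beta,T]$ is defined. Then*

$$\sum_{\beta=1}^n\sqrt{\operatorname{sr}(S_\beta)}\ \le\ C\sqrt{\log N}\,\big(D\log(B+1)+n\big).$$

Concatenating separate solutions achieves rank at most $\sum_\beta\operatorname{sr}(S_\beta)$. Theorem 2 limits what any other construction with bounded entries can gain, however the single-block lower bounds were obtained.

For instance, a counting argument shows that almost every $N\times N$ sign matrix has sign rank at least $cN$ (Alon et al., 1985). For large $N$, combining $n$ such blocks therefore requires $D\log(B+1)\ge cn\sqrt{N/\log N}$.

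## 5 Modularity of the Memory in Use

Write $\mathcal L_\beta(X)$ for the log-regret on block $\beta$ when the agent's readouts are applied to a memory $X$. Write $\mathcal L(X)$ for its average over blocks.

**Theorem 3 (Bounded logit variance ⇒ selective lesions).** *Suppose that the blocks are independent, tests are drawn independently of the history, and $\mathbb E|M|^2<\infty$. Put $\mu=\mathbb EM$ and $V=\mathbb E_{\beta,T}\operatorname{Var}_h\langle M(h),\psi_T\rangle$.*

*For each $\tau\in(0,1)$ there are linear projections $P_\beta$ with $\sum_\beta\operatorname{rank}P_\beta\le D/\tau$ such that the memories*

$$M_\beta=\mu+P_\beta(\mathbb E[M\mid x_\beta]-\mu),\qquad M^{-\beta}=M-P_\beta(M-\mu)$$

*satisfy the following.*

1. *The modules suffice: $\ \mathbb E_\beta\,\mathcal L_\beta(M_\beta)\le\mathcal L(M)+\sqrt{\tau V}$.*
2. *A lesion erases its own block: $\ \mathbb E_\beta\,\mathcal L_\beta(M^{-\beta})\ge\mathcal L(\mu)-\sqrt{\tau V}$.*
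3. *A lesion spares overall performance: $\ \mathbb E_\beta\,\mathcal L(M^{-\beta})\le\mathcal L(M)+\sqrt{V/(\tau n)}$.*

The constant memory $\mu$ ignores the history. So when $V/n\ll\tau\ll1/V$, a typical lesion leaves its own block with essentially no advantage over a history-blind agent, while the other blocks are nearly intact.

Part 1 gives total module width at most $DV/\eta^2+n$ at excess log-regret $\eta$. This is linear in $D$, but $V$ can be of order $B^2$. Theorem 1 replaces that factor by $\log^2(B+1)$, at the price of squaring $D/n$.

An exact separation of the memory in use cannot be forced.

**Proposition 1 (A fully mixed optimal memory).** *Let $n\ge2$ and let $x_1,\dots,x_n$ be independent and uniform on $(0,1)$. Let test $(\beta,\lambda)$, for uniform $\lambda\in(0,1)$, succeed with probability $\frac12+\frac12(x_\beta-\lambda)$.*

*There is an agent of width $n+1$ whose logit has the optimal sign almost surely and whose memory has the following property. Every ratio of two linear functions of the memory that does not depend on some $x_\beta$ is constant.*

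This agent is as narrow as the natural one with memory $(1,x_1,\dots,x_n)$. Its regret tends to zero as its readouts are scaled up.

## 6 Discussion

Under linear readouts, low regret on independent blocks forces the readout weights to accommodate a modular solution. The agent may still mix the blocks in its activity. Mixing cannot buy it more than a polynomial reduction in width per block, up to the logarithm of its range.

The theorem is stated for linear readouts because the proof needs the memories that favor a given bet to form a halfspace. It preserves regret only up to the stated constants. It does not claim that the modular restriction is narrower in total than the original agent.

We leave three questions open.

- Can $k^2$ be replaced by $k$? Remark 1 shows that our geometric lemma cannot be improved in this way, so another argument would be needed.
- Can the dependence on $B$ be removed?
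- In case (b), can the allowed regret be made independent of $k$?

## A From Relative Entropy to Dimension

We use three published facts.

**(F1)** Linear marginals of log-concave densities are log-concave. Let $X$ be a real log-concave variable with mean 0 and variance 1. Its density is at most 1, $\Pr(X\le0)\ge1/e$, and $\Pr(|X|>t)\le e^{1-t}$ for $t>0$ (Lovász and Vempala, 2007, §5).

**(F2)** There is an absolute constant $C_0$ such that every log-concave density on $\mathbb R^j$ with identity covariance is at most $C_0^j$. This is the standard functional form of the slicing theorem (Klartag and Lehec, 2025).

**(F3)** For $j\le q$, a $j\times q$ standard Gaussian matrix has least singular value at least $\sqrt q-\sqrt j-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001).

Let $\nu$ be a log-concave probability density with mean $b$ and covariance $\Sigma$. Define the random subspace

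$$E(\nu,q)=\operatorname{span}(b,G_1,\dots,G_q),\qquad G_i\ \text{i.i.d.}\ N(0,\Sigma).$$

**Lemma 1 (A random subspace imitates any nearby log-concave law).** *Let $\nu,\nu'$ be log-concave probability densities on $\mathbb R^D$ with $\mathrm{KL}(\nu'\|\nu)\le\ell$, where $\ell\ge1$. There is a random point $z\in E(\nu,q)$ such that, for every $\psi\in\mathbb R^D$,*

$$\Pr(\langle z,\psi\rangle\le0)\ \le\ 5\,\nu'\{Z:\langle Z,\psi\rangle\le0\}+3e^{-c_0q/\ell^2},$$

*where $c_0>0$ is an absolute constant.*

The subspace depends on $\nu$ alone. The point depends also on $\nu'$, but not on $\psi$.

*Proof.* After a linear change of coordinates, $\Sigma=I$. Let $b',\Sigma'$ be the mean and covariance of $\nu'$. By taking $c_0\le1/80$, we may assume $q\ge80\ell$.

*Step 1: the mean moves by $O(\ell)$.* For a unit vector $u$, (F1) gives $\mathbb E_\nu e^{\langle Z-b,u\rangle/2}\le1+e<4$. Recall the Donsker–Varadhan inequality,

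$$\mathbb E_P\,g\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^{g}.\tag{2}$$

It yields $\langle b'-b,u\rangle/2\le\ell+\log4$. Hence $v=b'-b$ satisfies $|v|\le5\ell$.

*Step 2: few directions become thin.* Choose $a>0$ with $C_0\sqrt{4\pi ea}=1/e$. Let $U$ be spanned by the eigenvectors of $\Sigma'$ with eigenvalue below $a$, and let $j=\dim U$. If $j\ge1$, consider

$$A=\{Z:|P_U(Z-b')|^2\le2aj\}.$$

Markov's inequality gives $\nu'(A)\ge\frac12$. A ball of radius $\sqrt{2aj}$ in $\mathbb R^j$ has volume at most $(4\pi ea)^{j/2}$. Applying (F2) to the marginal of $\nu$ on $U$ gives $\nu(A)\le e^{-j}$. By data processing,

$$\ell\ \ge\ \nu'(A)\log\frac1{\nu(A)}-\log2\ \ge\ \frac j2-\log2 .$$

So $j\le4\ell$.

Let $P$ be the orthogonal projection onto $U+\operatorname{span}(v)$, which has dimension at most $5\ell$. Write $\mathrm{sd}(\psi)^2=\psi^\top\Sigma'\psi$. Then

$$|(I-P)\psi|^2\le|(I-P_U)\psi|^2\le\mathrm{sd}(\psi)^2/a.\tag{3}$$

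*Step 3: match those directions exactly.* Let $\Gamma$ have columns $G_1,\dots,G_q$. Since $q\ge80\ell$, (F3) shows that with probability at least $1-e^{-q/32}$ the map $P\Gamma$ is onto the range of $P$, with least singular value at least $\sqrt q/2$.

On this event, let $\xi$ be the minimum-norm solution of $P\Gamma\xi=v$. Then $|\xi|\le10\ell/\sqrt q$. Set

$$z=b+\Gamma\xi=b'+(I-P)\Gamma\xi .$$

Off the event, set $z=b$.

The matrix $(I-P)\Gamma$ is independent of $P\Gamma$. So, conditionally on a value of $P\Gamma$ in the event, $\langle z-b',\psi\rangle$ is a centered Gaussian. By (3), its variance is at most $100\,\ell^2\mathrm{sd}(\psi)^2/(aq)$. For $\psi\ne0$ and a suitable $c_0$, it follows that

$$\Pr\big(|\langle z-b',\psi\rangle|\ge\mathrm{sd}(\psi)/6\big)\le3e^{-c_0q/\ell^2}.\tag{4}$$

*Step 4: compare signs.* The claim is trivial for $\psi=0$. If $\langle b',\psi\rangle\ge\mathrm{sd}(\psi)/6$, it follows from (4). Otherwise (F1) gives

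$$\nu'\{\langle Z,\psi\rangle\le0\}\ge\frac1e-\frac16>\frac15,$$

so the claimed bound exceeds 1. ∎

**Remark 1 (The exponent 2 in Lemma 1 is optimal).** Take an $N\times N$ sign matrix $S$ with $\operatorname{sr}(S)\ge cN$. Let $\nu$ be the product Laplace law on $\mathbb R^N$. Let $\nu'_x$ be its translate by $\ell e_x$, where $\ell=C\sqrt{N\log N}$. Then $\mathrm{KL}(\nu'_x\|\nu)\le\ell$.

For $\psi=S[x,T]\,S[\cdot,T]$, Bernstein's inequality gives $\nu'_x\{\langle Z,\psi\rangle\le0\}\le N^{-3}$. If Lemma 1 held with $\ell^{2-\epsilon}$ in place of $\ell^2$, a union bound over $(x,T)$ would give $\operatorname{sr}(S)=o(N)$.

## B Proof of Theorem 1

**Normalization.** Restrict to the span of the memories, and project onto a complement of the subspace annihilated by all readouts. This changes no logit and does not increase $D$. We keep the original value of $k$. If the resulting space is zero, the agent is already its own modular restriction.

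Otherwise $\|z\|=\sup_T|\langle z,\psi_T\rangle|$ is a norm. Let $\mathcal B$ be its unit ball and put $K_1=(B+1)\mathcal B$. For every history,

$$M(h)+\mathcal B\subseteq K_1,\qquad\frac{\operatorname{vol}(M(h)+\mathcal B)}{\operatorname{vol}K_1}=(B+1)^{-D}\ge e^{-nk}.\tag{5}$$

For a law $\nu'$ on memories and a state $x$ of block $\beta$, define

$$\operatorname{err}_\beta(\nu',x)=\mathbb E_{T\sim\mathcal D_\beta(x)}\big[c_T\,\nu'\{Z:y_T\langle Z,\psi_T\rangle\le0\}\big].$$

**Lemma 2 (A typical block costs $O(k)$ nats).** *Under (a) or (b), there are random log-concave densities $\nu_\beta,\nu'_\beta$, defined jointly with $h$, such that*

$$\frac1n\sum_\beta\mathbb E\,\mathrm{KL}(\nu'_\beta\|\nu_\beta)\le4k,\tag{6}$$

$$\frac1n\sum_\beta\mathbb E\operatorname{err}_\beta(\nu'_\beta,x_\beta)\le9\eta,\tag{7}$$

$$\frac1n\sum_\beta I(\nu_\beta;x_\beta\mid\rho)\le6\eta.\tag{8}$$

*Proof under (a).* Define

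$$L_\beta(x,z)=\mathbb E_{T\sim\mathcal D_\beta(x)}\big[c_T\log(1+e^{-y_T\langle z,\psi_T\rangle})\big].$$

This is convex in $z$, and $\frac1n\sum_\beta\mathbb EL_\beta(x_\beta,M)=\bar\delta_{\log}$. Since $\log(1+eu)\le e\log(1+u)$ for $u\ge0$, we have $L_\beta(x,z)\le eL_\beta(x,M)$ for all $z\in M+\mathcal B$.

Put $\lambda=k/\eta$. Let $\nu_1$ be uniform on $K_1$, and define recursively

$$\nu'_\beta(z)=\nu_{\beta+1}(z)=\mathcal Z_\beta^{-1}\,e^{-\lambda L_\beta(x_\beta,z)}\,\nu_\beta(z),$$

where $\mathcal Z_\beta$ is the normalizer. These densities are log-concave, and

$$-\log\mathcal Z_\beta=\mathrm{KL}(\nu'_\beta\|\nu_\beta)+\lambda\int L_\beta(x_\beta,z)\,d\nu'_\beta(z).$$

The product of the normalizers is $\int e^{-\lambda\sum_\beta L_\beta}\,d\nu_1$. Restricting this integral to $M+\mathcal B$ and using (5) gives

$$-\sum_\beta\log\mathcal Z_\beta\le nk+e\lambda\sum_\beta L_\beta(x_\beta,M).$$

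The right side has expectation at most $(1+e)nk\le4nk$. This proves (6), and bounds the average of $\mathbb E\int L_\beta\,d\nu'_\beta$ by $4\eta$. Since $\operatorname{err}_\beta\le\int L_\beta\,d\nu'_\beta/\log2$, (7) follows.

Finally, $\nu_\beta$ is a function of $x_{<\beta}$, so every term of (8) is zero.

*Proof under (b).* Regret is not convex in the memory, so we impose constraints from sampled tests instead.

*Sampling.* Put $t=\lceil k/\eta\rceil\le2k/\eta$. For each block, draw $t$ conditionally independent tests from $\mathcal D_\beta(x_\beta)$. Declare each one *active*, independently, with probability $c_T$. Generate all these draws from the $x_\beta$ and a seed $\omega$ independent of $h$.

Call a sample *spoiled* if it is active and $y_T\langle M,\psi_T\rangle<1$. In that case $w_T>\sigma(-1)>\frac14$. Let $\Phi_\beta$ indicate that block $\beta$ has a spoiled sample. A union bound gives

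$$\frac1n\sum_\beta\Pr(\Phi_\beta=1)\le4t\bar\delta\le8\eta^2.\tag{9}$$

*Convex bodies.* Each active, unspoiled sample defines a halfspace $\{z:y_T\langle z,\psi_T\rangle\ge0\}$ that contains $M+\mathcal B$. Given $K_\beta$, let $K_{\beta,j}$ be its intersection with the halfspaces arising from the first $j$ samples of block $\beta$. Put $K_{\beta+1}=K_{\beta,t}$ if $\Phi_\beta=0$, and $K_{\beta+1}=K_\beta$ otherwise.

All these bodies contain $M+\mathcal B$. By (5), the numbers $\Delta_\beta=\log(\operatorname{vol}K_\beta/\operatorname{vol}K_{\beta+1})$ therefore satisfy $\sum_\beta\Delta_\beta\le nk$.

Let $\nu_\beta$ be uniform on $K_\beta$. Draw an independent $J$ uniformly from $\{0,\dots,t-1\}$. Let $\nu'_\beta$ be uniform on $K_{\beta,J}$ if $\Phi_\beta=0$, and equal to $\nu_\beta$ otherwise. Then $\mathrm{KL}(\nu'_\beta\|\nu_\beta)\le\Delta_\beta$, which proves (6).

*Error.* Let $\theta_j$ be the fraction of $K_{\beta,j}$ on which $y_T\langle z,\psi_T\rangle\le0$, where $T$ is sample $j+1$. Given $h$, that sample is independent of $K_{\beta,j}$. Hence

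$$\mathbb E\operatorname{err}_\beta(\mathrm{Unif}\,K_{\beta,j},x_\beta)=\mathbb E\big[\mathbf 1\{\text{sample }j+1\text{ is active}\}\,\theta_j\big].$$

If $\Phi_\beta=0$ and the sample is active, then $\psi_T\neq0$ and

$$\theta_j=1-\frac{\operatorname{vol}K_{\beta,j+1}}{\operatorname{vol}K_{\beta,j}}\le\log\frac{\operatorname{vol}K_{\beta,j}}{\operatorname{vol}K_{\beta,j+1}}.$$

On $\{\Phi_\beta=0\}$ these logarithms sum to $\Delta_\beta$. Averaging over $j$ gives

$$\mathbb E\operatorname{err}_\beta(\nu'_\beta,x_\beta)\le2\Pr(\Phi_\beta=1)+\mathbb E\Delta_\beta/t.$$

The average over blocks is at most $16\eta^2+\eta\le9\eta$, which is (7).

*Information.* The flags $\Phi=(\Phi_1,\dots,\Phi_n)$ depend on the memory, so $\nu_\beta$ may carry information about $x_\beta$. We show that it carries little.

The body $K_\beta$ is a function of $(x_{<\beta},\omega,\Phi)$. Also, $x_\beta$ is independent of $(x_{<\beta},\omega)$ given $\rho$. By data processing and the chain rule,

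$$\sum_\beta I(\nu_\beta;x_\beta\mid\rho)\le\sum_\beta I(\Phi;x_\beta\mid x_{<\beta},\omega,\rho)\le H(\Phi).$$

A bit with mean $u$ has entropy at most $2\sqrt u$. By concavity and (9), $H(\Phi)\le2n\sqrt{8\eta^2}\le6n\eta$. This proves (8). ∎

*Proof of Theorem 1.* For a subspace $E$ and a state $x$ of block $\beta$, let

$$r_\beta(E,x)=\inf_{z\in E}\ \mathbb E_{T\sim\mathcal D_\beta(x)}\big[c_T\,\sigma(-y_T\langle z,\psi_T\rangle)\big]\in[0,1].$$

Scaling any $z\in E$ to infinity shows that

$$r_\beta(E,x)\le\mathbb E_T\big[c_T\mathbf 1\{y_T\langle z,\psi_T\rangle\le0\}\big].$$

Put $\ell=k/\eta$ and $q=\lceil c_0^{-1}\ell^2\log(1/\eta)\rceil$. Using fresh Gaussians, draw $\tilde E_\beta=E(\nu_\beta,q)$. Whenever $\mathrm{KL}(\nu'_\beta\|\nu_\beta)\le\ell$, apply Lemma 1 to each $y_T\psi_T$. Averaging over the Gaussians, it gives

$$\mathbb E_G\,r_\beta(\tilde E_\beta,x_\beta)\le5\operatorname{err}_\beta(\nu'_\beta,x_\beta)+3\eta.$$

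By (6) and Markov's inequality, the relative entropy exceeds $\ell$ with average probability at most $4\eta$. Together with (7), this gives

$$\frac1n\sum_\beta\mathbb E\,r_\beta(\tilde E_\beta,x_\beta)\le52\eta.\tag{10}$$

We now remove the dependence of the subspace on the block state. Let $\hat E_\beta$ have the same conditional law as $\tilde E_\beta$ given $\rho$, but be conditionally independent of $x_\beta$. Apply (2) conditionally on $\rho$, with $g=-r_\beta$, with $P$ the joint law, and with $Q$ the product of its marginals. Since $e^{-r}\le1-r/2$ on $[0,1]$, we obtain

$$\mathbb E\,r_\beta(\hat E_\beta,x_\beta)\le2\,\mathbb E\,r_\beta(\tilde E_\beta,x_\beta)+2\,I(\tilde E_\beta;x_\beta\mid\rho).$$

By (8), (10) and data processing, the average of the left side over blocks is at most $116\eta$.

For each block and each regime value, fix a realization of $\hat E_\beta$ that does at least as well as its conditional average. Let $E_\beta$ be the sum of these subspaces over the regimes. Then $\dim E_\beta\le R(q+1)$. Enlarging a subspace cannot increase $r_\beta$, so

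$$\frac1n\sum_\beta\mathbb E\,r_\beta(E_\beta,x_\beta)\le116\eta.$$

Finally, enumerate a countable dense subset of $E_\beta$. Let $M_\beta(x)$ be its first element that attains $r_\beta(E_\beta,x)$ to within $\eta$. These maps are measurable, and they define a modular restriction with regret at most $117\eta$. ∎

## C Proof of Theorem 2

The case $D=0$ is trivial. Otherwise, factor $F[x,(\beta,T)]=\langle M(x),\psi_{\beta,T}\rangle$ in $\mathbb R^D$, and define $\mathcal B$ and $K_1$ as in Appendix B. For a row $u$ of $S_\beta$, let

$$\mathcal C_{\beta,u}=\{z:S_\beta[u,T]\,\langle z,\psi_{\beta,T}\rangle\ge0\text{ whenever }S_\beta[u,T]\text{ is defined}\}.$$

By hypothesis, $M(x)+\mathcal B\subseteq\mathcal C_{\beta,x_\beta}$ for every $x$ and $\beta$.

Choose rows greedily. Given $K_\beta$, let $x_\beta$ minimize $\operatorname{vol}(K_\beta\cap\mathcal C_{\beta,u})$ over $u$. Put

$$K_{\beta+1}=K_\beta\cap\mathcal C_{\beta,x_\beta},\qquad\Delta_\beta=\log\frac{\operatorname{vol}K_\beta}{\operatorname{vol}K_{\beta+1}}.$$

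The final body contains $M(x)+\mathcal B$ for the chosen tuple $x$. So all these volumes are positive and $\sum_\beta\Delta_\beta\le D\log(B+1)$.

Fix $\beta$. Let $\nu$ be uniform on $K_\beta$, and let $\nu'_u$ be uniform on $K_\beta\cap\mathcal C_{\beta,u}$. By the greedy choice, $\mathrm{KL}(\nu'_u\|\nu)\le\Delta_\beta$ for *every* row $u$. A sample from $\nu'_u$ almost surely has the correct strict sign on each defined entry of that row.

Apply Lemma 1 with $\ell=1+\Delta_\beta$ and $q=\lceil c_0^{-1}\ell^2\log(4N^2)\rceil$, using the same Gaussians for all rows. It gives points $z_u\in E(\nu,q)$ for which each defined entry fails with probability at most $3/(4N^2)$. By a union bound, some realization has no failure. Hence

$$\operatorname{sr}(S_\beta)\le q+1\le C(1+\Delta_\beta)^2\log N.$$

Take square roots and sum over $\beta$. ∎

## D Proof of Theorem 3

Choose linear coordinates in which $\operatorname{Cov}(M)$ is an orthogonal projection $\Pi$. Then $\operatorname{Var}\langle M,\psi\rangle=\psi^\top\Pi\psi$.

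Put $\bar M_\beta=\mathbb E[M\mid x_\beta]$ and $A_\beta=\operatorname{Cov}(\bar M_\beta)$. Centered functions of different blocks are orthogonal, so Bessel's inequality gives $\sum_\beta A_\beta\preceq\Pi$. Let $P_\beta$ be the spectral projection of $A_\beta$ onto its eigenvalues above $\tau$. Then

$$\sum_\beta P_\beta\preceq\Pi/\tau,\qquad(I-P_\beta)A_\beta(I-P_\beta)\preceq\tau\Pi.\tag{11}$$

Taking the trace of the first inequality bounds the ranks. By the second, the residual $e_\beta=(I-P_\beta)(\bar M_\beta-\mu)$ satisfies $\mathbb E|\langle e_\beta,\psi_T\rangle|\le\sqrt{\tau V}$, where $\beta$ is uniform and $T$ is a test in block $\beta$.

Given $(x_\beta,T)$, the log-regret is a convex, 1-Lipschitz function of the logit.

1. Jensen's inequality gives $\mathcal L_\beta(\bar M_\beta)\le\mathcal L_\beta(M)$. Since $M_\beta=\bar M_\beta-e_\beta$, part 1 follows.
2. We have $\mathbb E[M^{-\beta}\mid x_\beta]=\mu+e_\beta$. Jensen's inequality gives $\mathcal L_\beta(M^{-\beta})\ge\mathcal L_\beta(\mu+e_\beta)$, and part 2 follows.
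3. For any fixed readout $\psi$, (11) gives
$$\frac1n\sum_\beta\mathbb E\langle P_\beta(M-\mu),\psi\rangle^2=\frac1n\sum_\beta\psi^\top P_\beta\psi\le\frac{\psi^\top\Pi\psi}{\tau n}.$$
Averaging over the tests of all blocks and applying Cauchy–Schwarz proves part 3. ∎

## E Proof of Proposition 1

Put $u_\gamma=\gamma+x_\gamma$. Let the memory consist of the $n+1$ coefficients of

$$Q(t)=\prod_{\gamma=1}^n(t-u_\gamma).$$

Give test $(\beta,\lambda)$ the logit $(-1)^{n-\beta+1}Q(\beta+\lambda)$, which is linear in the memory. At $t=\beta+\lambda$, the factors with $\gamma<\beta$ are positive, the $n-\beta$ factors with $\gamma>\beta$ are negative, and the remaining factor is $\lambda-x_\beta$. So the logit has the sign of $x_\beta-\lambda$.

A ratio of two linear functions of the memory is a symmetric rational function of $u_1,\dots,u_n$. If it does not depend on $x_\beta$, its derivative in $u_\beta$ vanishes on an open set, and hence identically. By symmetry all its partial derivatives vanish, so it is constant. ∎
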